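# A Short Proof of Wahba's Theorem on the Minimizer of the Expected Cross-Validation Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Wahba's theorem that the expected weighted (generalized) cross-validation function and the expected prediction error have asymptotically equal minimizers. The assumptions are hers: a very smooth nonzero right hand side, white noise, equally spaced nodes, kernel eigenvalues $\lambda_\nu$ of order $\nu^{-2m}$, and certain approximations of the discrete problem by the continuous one. The proof compares both criteria with one strongly convex function, and small values of the regularization parameter need no separate treatment. Her formula for the minimizer is obtained as stated when $\nu^{2m}\lambda_\nu$ converges. Otherwise its constant must be allowed to depend on the sample size and to lie in a wider range, as an example shows. For Lipschitz kernels we prove the result for the exact criteria, without the approximations.

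## 1. Introduction.

Suppose that the linear equation $\mathcal Kf=g$ is to be solved for $f$ in a Hilbert space $\mathcal H$, from observations
$$y_j=g(t_j)+\epsilon_j,\qquad j=1,\dots,n .$$
We assume that $(\mathcal Kh)(t)=\langle\eta_t,h\rangle$ for $t\in[0,1]$, and that $Q(s,t)=\langle\eta_s,\eta_t\rangle$ is continuous. Integral equations of the first kind are the main example. For $\lambda>0$ the regularized solution $f_{n,\lambda}$ minimizes
$$\frac1n\sum_{j=1}^n[(\mathcal Kh)(t_j)-y_j]^2+\lambda\|h\|^2$$
over $h\in\mathcal H$. Its prediction error is
$$T(\lambda)=\frac1n\sum_{j=1}^n[(\mathcal Kf_{n,\lambda})(t_j)-g(t_j)]^2. \tag{1.1}$$

Wahba [9] proposed choosing $\lambda$ to minimize a function $V(\lambda)$ of the data alone, now called the generalized cross-validation function. Her main result, Theorem 1 of [9], compares the minimizer $\lambda^*$ of $EV$ with the minimizer $\tilde\lambda$ of $ET$. Our object is to give a simple and complete proof of it.

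Let $\lambda_\nu>0$ and $\phi_\nu$ be the eigenvalues and orthonormal eigenfunctions of the integral operator $\mathcal Q$ with kernel $Q$. Following [9], we call $g$ *very smooth* if $g=\sum g_\nu\phi_\nu$ with
$$M=|||g|||^2=\sum_{\nu=1}^\infty g_\nu^2/\lambda_\nu^2<\infty .$$
Stated informally, the result is as follows.

**Theorem 1.** *Let $g\ne0$ be very smooth, let the noise be white with variance $\sigma^2>0$, and let $t_j=j/n$. Let $\lambda_\nu=c_\nu^{-1}\nu^{-2m}$, with $m\geq1$ and $0<\alpha\le c_\nu^{-1}\le\beta<\infty$. Under the approximations of [9], recalled in Section 2, $\tilde\lambda$ and $\lambda^*$ both equal*
$$\left[\frac{k_m}{4m}\frac{\sigma^2}{Mn}\right]^{2m/(4m+1)}(1+o(1)),\qquad k_m=c^{-1/2m}\int_0^\infty\frac{dx}{(1+x^{2m})^2}.$$
*Here $c=c(n)$ is bounded away from $0$ and $\infty$, and $c=\lim c_\nu$ if this limit exists.*

One clause differs from [9], where $c$ is said to be a constant with $\alpha\le c^{-1}\le\beta$ whether or not $c_\nu$ converges. In that generality the clause is false, and Section 3 contains a counterexample. The relation $\lambda^*/\tilde\lambda\to1$ and the rate are proved for all sequences $c_\nu$ allowed in [9].

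In [9] the approximations are used as equalities, and we use them in the same way in Section 3. Section 4 shows that this is not essential.

**Theorem 2.** *Under the other hypotheses of Theorem 1, its conclusions persist if the approximations hold only up to relative errors tending uniformly to zero. If $Q$ is Lipschitz, they hold for the exact criteria with no approximation.*

The closest earlier work after [9] is that of Craven and Wahba [1] and Golub, Heath and Wahba [2]. Their bound on $|EV-\sigma^2-ET|$ gives the simplest approach known to us, and we compare it with ours in Section 5. Lukas [8] proved the asymptotic optimality of $\lambda^*$ for general operator equations and several loss functions.

Our proof starts by writing $EV-\sigma^2$ as $ET$ with its numerators shifted by $O(1/n)$. This is a rearrangement of the identity behind [1], [2], and it is the risk of the nil-trace estimator of Li [7]. The shift comes from a harmonic mean, which appears as an effective regularization parameter in Jacot et al. [4] and Wei, Hu and Steinhardt [10]. Locating minimizers by convexity is also standard; see Hjort and Pollard [3]. The step we have not seen elsewhere is to lower each eigenvalue in the numerators by the largest possible shift, stopping at zero. This gives one convex lower bound for the variance parts of both criteria, valid for every $\lambda>0$ and asymptotically sharp at the optimum.

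## 2. The two criteria. A common expression for their expectations.

From now on $t_j=j/n$, and the $\epsilon_j$ are uncorrelated, with mean zero and variance $\sigma^2$. Sums over $\nu$ run from $1$ to $n$ unless otherwise indicated.

Let $Q_n$ be the matrix with entries $Q(t_j,t_k)$, and let $\lambda_{\nu n}$ be its eigenvalues. Let $g_{\nu n}$ and $\tilde y_\nu$ be the coordinates of $(g(t_j))$ and $(y_j)$ in a corresponding orthonormal basis of eigenvectors. Put $d_\nu=\lambda_{\nu n}/n$ and $\gamma_\nu=g_{\nu n}/\sqrt n$.

The vector of fitted values is $A(\lambda)y$, where $A(\lambda)=Q_n(Q_n+n\lambda I)^{-1}$. Hence
$$ET(\lambda)=\sum\gamma_\nu^2\left(\frac{\lambda}{d_\nu+\lambda}\right)^2+\frac{\sigma^2}{n}\sum\left(\frac{d_\nu}{d_\nu+\lambda}\right)^2. \tag{2.1}$$
The exact cross-validation function is
$$V_0(\lambda)=\frac1n\sum\frac{\tilde y_\nu^2}{(d_\nu+\lambda)^2}\Bigg/\left[\frac1n\sum\frac1{d_\nu+\lambda}\right]^2. \tag{2.2}$$
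The function $V$ in Wahba's theorem is (2.2) with $d_\nu$ replaced by $\lambda_\nu$, and $\tilde y_\nu$ replaced by $\tilde Y_\nu=n^{-1/2}\sum_j\phi_\nu(t_j)y_j$.

Define $\delta=\delta(\lambda)$ by letting $\lambda+\delta$ be the harmonic mean of the numbers $d_\nu+\lambda$. A harmonic mean lies between the minimum and the arithmetic mean, so
$$0\le\delta\le\frac1n\sum d_\nu. \tag{2.3}$$
With $w_\nu=(\lambda+\delta)/(d_\nu+\lambda)$ we have
$$EV_0=\sum(\gamma_\nu^2+\sigma^2/n)\,w_\nu^2 .$$
The $w_\nu$ have average one, so $\sum w_\nu^2=n+\sum(1-w_\nu)^2$. Therefore
$$EV_0(\lambda)-\sigma^2=\sum\gamma_\nu^2\left(\frac{\lambda+\delta}{d_\nu+\lambda}\right)^2+\frac{\sigma^2}{n}\sum\left(\frac{d_\nu-\delta}{d_\nu+\lambda}\right)^2. \tag{2.4}$$
Setting $\delta=0$ on the right gives (2.1).

The approximations made in [9], for $\mu,\nu\le n$, are

i) $g_{\nu n}^2\simeq ng_\nu^2$, where $g_{\nu n}$ is also identified with $E\tilde Y_\nu$;

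ii) $n^{-1}\sum_j\phi_\mu(t_j)\phi_\nu(t_j)\simeq1$ if $\mu=\nu$, and $\simeq0$ otherwise;

iii) $\lambda_{\nu n}\simeq n\lambda_\nu$.

Their effect on $ET$ and $EV$ is to replace $(d_\nu,\gamma_\nu^2)$ by $(\lambda_\nu,g_\nu^2)$ in the calculation above. Let $\tau=\sum_{\nu=1}^\infty\lambda_\nu=\int_0^1Q(t,t)\,dt$. Then each of $ET$ and $EV-\sigma^2$ is a continuous function of the form
$$R(\lambda)=\sum g_\nu^2\left(\frac{\lambda+\delta}{\lambda_\nu+\lambda}\right)^2+\frac{\sigma^2}{n}\sum\left(\frac{\lambda_\nu-\delta}{\lambda_\nu+\lambda}\right)^2,\qquad 0\le\delta=\delta(\lambda)\le\frac\tau n. \tag{2.5}$$
Nothing else about the two criteria will be used in the next section.

## 3. Asymptotic behavior of the minimizers.

Write $I_m=\int_0^\infty(1+x^{2m})^{-2}dx$.

**Theorem 1.** *Suppose that*

(1) *$g$ is very smooth and $g\neq0$;*

(2) *the errors are uncorrelated, with mean zero and fixed variance $\sigma^2>0$;*

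(3) *$\lambda_\nu=c_\nu^{-1}\nu^{-2m}$, with $m\ge1$ and $0<\alpha\le c_\nu^{-1}\le\beta<\infty$;*

(4) *$t_j=j/n$;*

*and let $ET$ and $EV$ be evaluated by means of* i)–iii). *For large $n$ both attain their minima on $(0,\infty)$, and any minimizers $\tilde\lambda$ and $\lambda^*$ satisfy*
$$\tilde\lambda=\left[\frac{k_m}{4m}\frac{\sigma^2}{Mn}\right]^{2m/(4m+1)}(1+o(1))=\lambda^*(1+o(1)),\qquad k_m=c^{-1/2m}I_m. \tag{3.1}$$
*Here $c=c(n)$ satisfies*
$$\alpha(\alpha/\beta)^{2m}\le c^{-1}\le\beta(\beta/\alpha)^{2m}.$$
*If $c_\nu$ converges, $c$ may be taken to be its limit, and then $\alpha\le c^{-1}\le\beta$.*

**Proof of Theorem 1.** Let $R$ be any continuous function of the form (2.5). Put
$$\rho=n^{-2m/(4m+1)},\qquad\theta=\tau/n .$$
Since $n\rho^2\to\infty$, we have $\theta/\rho=o(\rho)$.

*Step 1. A convex comparison function.* Let $e_\nu=\max(\lambda_\nu-\theta,0)$, and define
$$G(\lambda)=\sum\frac{g_\nu^2}{(\lambda_\nu+\lambda)^2},\qquad N(\lambda)=\frac{\sigma^2}{n}\sum\frac{e_\nu^2}{(\lambda_\nu+\lambda)^2},\qquad P(\lambda)=M\lambda^2+N(\lambda).$$
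Then $G\le M$. Each term of $N$ is convex, so $P''\ge2M$.

For $0\le\delta\le\theta$ we have $e_\nu\le|\lambda_\nu-\delta|\le e_\nu+\theta$. Inserting this in (2.5), and using Minkowski's inequality for the upper bound, gives
$$\lambda^2G(\lambda)+N(\lambda)\ \le\ R(\lambda)\ \le\ \left[\sqrt{P(\lambda)}+\theta\left(\sqrt M+\frac\sigma\lambda\right)\right]^2\qquad\text{for all }\lambda>0. \tag{3.2}$$

*Step 2. The minimizer of $P$.* Put $h=\lambda^{1/2m}$ and $u_\nu=\lambda/\lambda_\nu=c_\nu(\nu h)^{2m}$. Then $P'(\lambda)$ has the sign of
$$\frac{Mn}{\sigma^2}\lambda^{(4m+1)/2m}-J(\lambda),\qquad\text{where}\quad J(\lambda)=h\sum\left(\frac{e_\nu}{\lambda_\nu}\right)^2\frac{u_\nu}{(1+u_\nu)^3}. \tag{3.3}$$

Let $n\to\infty$, with $\lambda/\rho$ bounded away from $0$ and $\infty$. Regard $J$ as the integral over $s>0$ of the step function whose value is the summand with $\nu=\lceil s/h\rceil$, and is zero for $s>nh$. This function is dominated by $(1+s^{2m}/\beta)^{-2}$. We have $h\to0$ and $nh\to\infty$. For fixed $s$, we have $\nu h\to s$ and $\theta/\lambda_\nu=u_\nu\theta/\lambda\to0$, so that $e_\nu/\lambda_\nu\to1$.

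Integration by parts gives
$$\int_0^\infty\frac{as^{2m}\,ds}{(1+as^{2m})^3}=a^{-1/2m}\frac{I_m}{4m},\qquad a>0.$$
We bound $c_\nu$ by $1/\beta$ and $1/\alpha$ in numerator and denominator and apply dominated convergence. This gives
$$\frac\alpha\beta\,\alpha^{1/2m}\frac{I_m}{4m}\le\liminf J\le\limsup J\le\frac\beta\alpha\,\beta^{1/2m}\frac{I_m}{4m}. \tag{3.4}$$
If $c_\nu\to c$, dominated convergence gives $J\to c^{-1/2m}I_m/4m$.

At $\lambda=x\rho$, the first term of (3.3) is $(M/\sigma^2)x^{(4m+1)/2m}$. So, for large $n$, $P'(x\rho)$ is negative for a small fixed $x$ and positive for a large fixed $x$. The minimizer $\lambda_0$ of $P$ is therefore of exact order $\rho$, and
$$\lambda_0=\left[\frac{\sigma^2J(\lambda_0)}{Mn}\right]^{2m/(4m+1)}.$$
By (3.4) and the sentence following it, $\lambda_0$ has the form asserted in (3.1).

Finally, $e_\nu^2/(\lambda_\nu+\lambda)^2\le(1+u_\nu)^{-2}$, so the same dominating function gives $N(\rho)=O(1/(n\rho^{1/2m}))=O(\rho^2)$. Thus $P(\lambda_0)\le P(\rho)=O(\rho^2)$.

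*Step 3. The minimizers of $R$.* Let $\ell=\ell_n>0$ be any sequence with $R(\ell)\le R(\lambda_0)$. Since $\theta/\lambda_0=o(\rho)$, (3.2) gives
$$\ell^2G(\ell)+N(\ell)\le P(\lambda_0)+o(\rho^2)=O(\rho^2).$$
Choose $\mu$ with $g_\mu\ne0$. The single term $g_\mu^2\ell^2/(\lambda_\mu+\ell)^2$ tends to zero, so $\ell\to0$. Hence $G(\ell)\to M$ by dominated convergence, and
$$P(\ell)\le\frac M{G(\ell)}\left[\ell^2G(\ell)+N(\ell)\right]\le P(\lambda_0)+o(\rho^2).$$
As $P'(\lambda_0)=0$ and $P''\ge2M$,
$$M(\ell-\lambda_0)^2\le P(\ell)-P(\lambda_0)=o(\rho^2).$$
Thus $\ell/\lambda_0\to1$.

In particular, for large $n$ the set $\{\lambda:R(\lambda)\le R(\lambda_0)\}$ lies in $[\lambda_0/2,2\lambda_0]$. So $R$ attains its minimum, and every minimizer is $\lambda_0(1+o(1))$. The number $\lambda_0$ is the same for $R=ET$ and $R=EV-\sigma^2$, which proves the theorem. ∎

Multiplying $\lambda$ by $r$ changes each term of $ET$ by a factor between $r^{-2}$ and $r^2$. Theorem 1 therefore also gives $ET(\lambda^*)/ET(\tilde\lambda)\to1$.

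**Example.** We show that under (3) alone, $c$ can be neither held constant nor confined to $\alpha\le c^{-1}\le\beta$. Take $m=2$ and
$$\lambda_\nu=10^{-4j}\quad\text{for }10^{j-1}<\nu\le10^j,\qquad j=0,1,2,\dots$$
Then (3) holds with $\alpha=10^{-4}$ and $\beta=1$. Put $\kappa_n=Mn\lambda_0^{9/4}/\sigma^2$. Formula (3.1) says that $\kappa_n=(k_2/8)(1+o(1))$. If $c^{-1}\le\beta$, then
$$k_2/8\le I_2/8=\frac{3\pi}{64\sqrt2}<0.105 .$$

First let $\lambda=\frac12\,10^{-4j}$ and $n=\lceil0.11\,\sigma^2/(M\lambda^{9/4})\rceil$, with $j\to\infty$. On the $j$-th block $u_\nu=\frac12$ and $e_\nu/\lambda_\nu\to1$. This block alone gives
$$\liminf J(\lambda)\ge2^{-1/4}\cdot\tfrac9{10}\cdot\tfrac4{27}>0.112 .$$
By (3.3), $P'(\lambda)<0$ for large $j$. So $\lambda_0>\lambda$ and $\kappa_n>0.11$ along this sequence, which violates the stated range.

Next let $\lambda=10^{-4j-2}$ and $n=\lfloor0.01\,\sigma^2/(M\lambda^{9/4})\rfloor$. Since $u/(1+u)^3\le\min(u,u^{-2})$,
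$$J(\lambda)\le10^{-1/2}\Big(10^{-2}+\sum_{i\ge1}10^{4-7i}\Big)<0.004 .$$
Now $P'(\lambda)>0$ for large $j$, so $\kappa_n<0.01$ along this sequence. Hence $\kappa_n$ has no limit, and no constant $c$ will do.

The discrepancy with [9] arises at equation (3.6) there. An estimate whose constant may vary with $\lambda$ is differentiated as though that constant were fixed.

## 4. Generalizations.

**Theorem 2.** *Assume* (1)–(4). *The conclusions of Theorem 1 hold in each of the following cases.*

(a) *The criteria are the true expectations $ET$ and $EV$, and the quantities*
$$\frac{g_{\nu n}^2}{ng_\nu^2},\qquad\frac{(E\tilde Y_\nu)^2}{ng_\nu^2},\qquad s_\nu=\frac1n\sum_j\phi_\nu(t_j)^2,\qquad\frac{\lambda_{\nu n}}{n\lambda_\nu}$$
*tend to $1$ uniformly in $\nu\le n$, with $0/0$ read as $1$.*

(b) *The criteria are the true expectations $ET$ and $EV_0$, the $\lambda_\nu$ are numbered in decreasing order, and*
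$$|Q(s,t)-Q(s',t')|\le L(|s-s'|+|t-t'|).$$
*No form of* i)–iii) *is assumed.*

**Proof of Theorem 2.** Step 2 is unchanged if $\theta$ is any fixed positive multiple of $1/n$. Step 3 applies to any continuous $R$ satisfying
$$\lambda^2G(\lambda)+N(\lambda)\le(1+o(1))R(\lambda)+o(\rho^2),\qquad R(\lambda_0)\le P(\lambda_0)+o(\rho^2), \tag{4.1}$$
the first uniformly in $\lambda>0$. We verify (4.1) in each case, recalling that $1/n=o(\rho^2)$.

(a) Comparing terms shows that $ET$ is $1+o(1)$ times (2.5) with $\delta=0$, uniformly in $\lambda$. So (3.2) gives (4.1).

For $EV$, let $H=\lambda+\delta$ be the harmonic mean of the $\lambda_\nu+\lambda$, and put $z_\nu=1-H/(\lambda_\nu+\lambda)$. Since $\sum z_\nu=0$,
$$EV-\frac{\sigma^2}n\sum s_\nu=\frac1n\sum(E\tilde Y_\nu)^2(1-z_\nu)^2+\frac{\sigma^2}n\sum s_\nu z_\nu^2-\frac{2\sigma^2}n\sum(s_\nu-1)z_\nu. \tag{4.2}$$
The first two terms on the right are together $1+o(1)$ times (2.5).

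To bound the third, let $r=(\alpha/2H)^{1/2m}$. For $\nu\le\min(r,n)$ we have $\lambda_\nu\ge2H$, hence $z_\nu\ge\frac12$. Therefore $\min(r,n)\le1+4\sum z_\nu^2$. Also, every positive $z_\nu$ is at most $\min(1,\lambda_\nu/H)$. Thus
$$\sum|z_\nu|=2\sum\max(z_\nu,0)\le2\sum\min\Big(1,\frac{2\beta}\alpha\Big(\frac r\nu\Big)^{2m}\Big)\le C\min(r,n)\le C\Big(1+4\sum z_\nu^2\Big),$$
where $C$ depends only on $\alpha,\beta,m$.

It follows that (4.2) equals $1+o(1)$ times (2.5), plus $o(1/n)$, uniformly in $\lambda$. The quantity subtracted from $EV$ does not depend on $\lambda$, and (4.1) again follows from (3.2).

(b) Write $\bar t=\lceil nt\rceil/n$. Let $\bar g(t)=g(\bar t)$, and let $\bar{\mathcal Q}$ be the operator on $\mathcal L_2[0,1]$ with kernel $Q(\bar s,\bar t)$. It acts as $Q_n/n$ on functions constant on each $(\frac{j-1}n,\frac jn]$, and it vanishes on their orthogonal complement. Since $g=\mathcal Qp$ with $\|p\|^2=M$, the Lipschitz condition gives
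$$\|\bar{\mathcal Q}-\mathcal Q\|\le2L/n,\qquad\|\bar g-g\|\le L\sqrt M/n.$$
By Weyl's inequality, the $\nu$-th largest eigenvalues of two nonnegative compact operators differ by at most the norm of their difference. So $|d_\nu-\lambda_\nu|\le2L/n$, with the $d_\nu$ in decreasing order.

Put $b=\|\lambda(\mathcal Q+\lambda)^{-1}g\|$ and $\bar b=\|\lambda(\bar{\mathcal Q}+\lambda)^{-1}\bar g\|$. Then $\lambda^2G(\lambda)\le b^2\le M\lambda^2$. The two vectors differ by
$$\lambda(\bar{\mathcal Q}+\lambda)^{-1}\left[\bar g-g+(\mathcal Q-\bar{\mathcal Q})(\mathcal Q+\lambda)^{-1}g\right].$$
Since $\|(\mathcal Q+\lambda)^{-1}g\|\le\sqrt M$, we obtain $|\bar b-b|\le3L\sqrt M/n$ for every $\lambda>0$.

Let $q=\max Q(t,t)$, so that $\sum d_\nu\le q$. By (2.1), (2.3) and (2.4), each of $ET$ and $EV_0-\sigma^2$ has the form
$$R(\lambda)=\Big(1+\frac\delta\lambda\Big)^2\bar b^2+\frac{\sigma^2}n\sum\Big(\frac{d_\nu-\delta}{d_\nu+\lambda}\Big)^2,\qquad0\le\delta\le\frac qn.$$
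Take $\theta=(q+2L)/n$ in the definition of $e_\nu$. Then
$$\frac{e_\nu}{\lambda_\nu+\lambda}\le\frac{|d_\nu-\delta|}{d_\nu+\lambda}\le\frac{e_\nu}{\lambda_\nu+\lambda}+\frac{2\theta}\lambda.$$
For the left inequality, suppose $e_\nu>0$, note that $(x-\delta)/(x+\lambda)$ increases with $x$, and use $d_\nu\ge\lambda_\nu-2L/n>\delta$. For the right, use $|d_\nu-\delta|\le d_\nu+\delta$, $\lambda_\nu\le e_\nu+\theta$, and the fact that $x/(x+\lambda)$ has slope at most $1/\lambda$ on $x\ge0$.

Minkowski's inequality now gives
$$\sqrt{\lambda^2G(\lambda)+N(\lambda)}\le\sqrt{R(\lambda)}+O(1/n),\qquad\sqrt{R(\lambda_0)}\le\sqrt{P(\lambda_0)}+O(1/(n\rho)),$$
the first uniformly in $\lambda$. Squaring, and using $(x+y)^2\le(1+1/n)x^2+(1+n)y^2$ in the first inequality, yields (4.1). ∎

For numerical differentiation, take $\mathcal H=\mathcal L_2[0,1]$ and $(\mathcal Kf)(t)=\int_0^tf$. Then $Q(s,t)=\min(s,t)$, $m=1$ and $c_\nu\to\pi^2$. Under (1), (2) and (4), the exact minimizers are therefore both $[\sigma^2/(16Mn)]^{2/5}(1+o(1))$.

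The example of Section 3 also falls under (b) if $\phi_\nu(t)=\sqrt2\sin\nu\pi t$, because $\sum_{\nu\ge1}\nu\lambda_\nu<\infty$. Its calculations hold for any $\theta$ proportional to $1/n$. So the failure of a fixed constant occurs for the exact prediction error of an actual integral equation.

## 5. Other methods.

The argument of [9] differentiates $ET$ and $EV$ and estimates the difference between the two stationarity equations. It requires asymptotic formulas for two traces and for their derivatives. It also requires $\lambda^*\to0$ and $n(\lambda^*)^{1/2m}\to\infty$, which are asserted there without proof.

The approach of [1], [2] uses $\mu_k=n^{-1}\operatorname{Trace}A(\lambda)^k$ and the inequality
$$\frac{|EV_0-\sigma^2-ET|}{ET}\le\frac{2\mu_1+\mu_1^2/\mu_2}{(1-\mu_1)^2}.$$
This is quickly proved, but it is informative only where $\mu_1$ and $\mu_1^2/\mu_2$ are small. When $Q_n$ is nonsingular its right side tends to infinity as $\lambda\to0$. To reach Theorem 1 from it, one must estimate both traces, exclude small $\lambda$ by a further argument, and then pass from nearly equal values to nearly equal minimizers.

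In our proof the first two of these tasks do not arise. The only trace bound needed to compare the criteria is $\sum\lambda_\nu\le\tau$, and (3.2) holds on the whole half line. The third task is settled by $P''\ge2M$.

Like Theorem 1 of [9], our results concern expected criteria with $\sigma^2$ fixed. For the random minimizer of the cross-validation function, see Li [6], and for spectral cut-off see Jahn and Kirilin [5].
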